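\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ind}{\mathbf 1}

\title{The Price of Referral: A Sharp Memory--Hop Threshold\\ for Decentralized Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local expert referral passes a query between neighboring clients of a decentralized federated system in search of suitable predictors.
Its existing guarantees assume that greedy ascent meets no spurious local maximum, and they concern density scores rather than predictions.
We determine when referral can attain the risk of the centralized Bayes predictor.
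Consider $m$ clients that follow a density-ratio model with logit scale $B$, each holding an $S$-bit routing table, and queries that may make $L$ hops.
On graphs of small diameter, the minimax excess risk vanishes if and only if the tables along some route can hold
\[
(1-o(1))\,\frac{mB^2}{\log2}\times
\begin{cases}
1/(4\log L),&L\le\sqrt m,\\
\log(m/L)/\log^2m,&L\ge\sqrt m
\end{cases}
\]
bits.
This holds when $S\ge m\log^6m$ and both $L$ and $m/L$ exceed every power of $\log m$.
The threshold is attained by scanning a distributed directory of sketches and consulting a randomized shortlist, with no assumption on margins or on the placement of clients.
The lower bound covers arbitrarily trained tables and fully adaptive routes.
Topology enters only through the number of distinct clients that a route can visit, so a random $4$-regular graph has the same threshold as the complete graph.
\end{abstract}

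\section{Introduction}

Clients in federated learning (FL) usually hold data from different populations, and their predictors are accurate on different queries.
A server can turn this specialization into an advantage by scoring every client and sending each query to a suitable one \citep{wang2026feddrm}.
Decentralized FL has no such server.
\citet{ma2026refer} therefore introduced \emph{local expert referral}, in which a query moves along the edges of the communication graph under a hop budget.
Their method, \texttt{EdgeDRM}, fits one routing potential per client and repeatedly moves the query to the neighbor with the largest potential.

Referral has two resources.
In the hospital example of \citet{ma2026refer}, a patient can be transferred only a few times, and each hospital can know only so much about the others.
Either resource suffices if it is unlimited: a hospital that knows all the others is a central router, and a patient who visits them all needs no router.
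One would hope that a well-trained network needs little of both, with each hop narrowing the search as in a decision tree.
We ask: \emph{how much memory, and how many hops, are needed for local referral to predict as well as a centralized system?}

Earlier results do not settle this question.
The referral theorem of \citet{ma2026refer} assumes that every suboptimal client has a better neighbor, and its authors note that the resulting density gain need not improve prediction.
Lower bounds for navigable graphs concern greedy rules \citep{diwan2024,lu2026}, whereas a learned router can be an arbitrary function.
Sharp information limits are known for estimating one correlation \citep{hadar2019comm}.
However, a router need not estimate every score, and it may use early hops to decide which clients deserve attention.
Appendix~\ref{app:related} discusses these and other connections.

A full answer faces two difficulties.
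The Bayes predictor is a posterior average over all clients, so a protocol must reproduce that average even when no client stands out.
A lower bound must allow tables that mix information about many clients in any way, and routes that adapt to everything read so far.
We handle the first difficulty by drawing posterior samples from sketched potentials.
For the second, we show that what a route learns about most clients helps it no more than a linear score would.
Our contributions are as follows.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item We give a referral protocol with a nonasymptotic excess-risk bound on every connected graph. It requires no ascent or margin condition (Theorem~\ref{thm:upper}).
\item We prove a lower bound for all referral protocols, with no restriction on training, computation, or the state carried with the query (Theorem~\ref{thm:lower}).
\item We show that the bounds meet, including their leading constant. The resulting threshold changes form at $L=\sqrt m$. When the number of classes grows, the bounds also determine the minimax excess risk below the threshold (Theorem~\ref{thm:threshold}).
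\end{itemize}

\section{Problem setting, referral protocols, and objective}
\label{sec:setting}

\textbf{Problem setting.}
There are $m$ clients and $K$ classes, where $2\le K\le m$.
The clients are the vertices of a connected graph $G$ of diameter $D$.
Let $N_G(L)$ be the largest number of distinct vertices on a walk with at most $L$ steps.
Traversing a subtree shows that $L/2\le N_G(L)\le L+1$ for $L<m$.
Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

\textbf{Distributional model.}
As in the theory of \citet{ma2026refer}, a common encoder is fixed in advance.
We identify a query with its representation $z$, scaled so that $|z|\le1$.
An \emph{instance} consists of a query law $P^Z$ and, for each client $i$, a softmax prediction head $f_i(z)=(f_{i,y}(z))_{y\in[K]}$ and a potential
\[
h_i(z)=b_i+\vartheta_i^\top z .
\]
The intercept $b_i$ includes the log prior of client $i$.
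The source posterior and the conditional label distribution are
\begin{equation}
s_i(z)=\frac{e^{h_i(z)}}{\sum_je^{h_j(z)}},
\qquad
f^\star(z)=\sum_is_i(z)f_i(z).
\label{eq:bayes}
\end{equation}
This is the density-ratio model of \citet{wang2026feddrm} and \citet{ma2026refer}: the client laws $dP_i^Z\propto s_i\,dP^Z$ have affine log density ratios.
Adding one affine function to every potential leaves \eqref{eq:bayes} unchanged, and we do not single out a reference client.
Let $\mathcal M(B)$ be the class of instances, of any dimension, with $\max_i|\vartheta_i|\le B$.
The \emph{logit scale} $B$ is the product of the slope bound and the feature bound before rescaling.

\textbf{Referral protocols.}
An \emph{$(L,S)$-protocol} knows $G$, $B$, $K$, and the dimension.
It may use public randomness that is independent of the instance and query.
All maps are assumed measurable.
\begin{itemize}[leftmargin=*,itemsep=0pt]
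\item \emph{Before deployment}, client $i$ receives a table $\mathsf T_i\in\{0,1\}^S$, which may be any function of the entire instance and the public randomness. The client also keeps its own $h_i$ and $f_i$ exactly, free of charge.
\item \emph{At inference}, a query starts at an entry client, makes at most $L$ moves along edges, and receives a label $\widehat Y$. Every decision may depend on $z$, the public randomness, and the data $(i,h_i,f_i,\mathsf T_i)$ of all clients visited so far.
\end{itemize}
A table can hold neighbors' coefficients at finite precision, as in \texttt{EdgeDRM}.
It can equally hold a distilled global model, a neural router, or part of a hash table.

\textbf{Objective.}
The centralized Bayes rule predicts $\arg\max_yf^\star_y(z)$.
We study the minimax excess misclassification risk
\begin{equation}
\mathcal E^\star=\inf_{(L,S)\text{-protocols}}\ \sup_{\mathcal M(B),\ \text{entry}}\ 
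\E\Bigl[\max_yf^\star_y(Z)-f^\star_{\widehat Y}(Z)\Bigr],
\qquad Z\sim P^Z .
\label{eq:risk}
\end{equation}
Since the potentials and heads are given, $\mathcal E^\star$ isolates the loss caused by local inference.

\section{Distributed Directories and Shortlist Referral}
\label{sec:method}

Our protocol stores a coarse record of each potential along one walk in $G$.
A query reads these records and then visits a few promising clients to obtain their exact scores.

\subsection{Building a directory from local sketches}

Fix integers $p\ge1$ and $1\le m_0\le m$, and a power of two $M\ge2$.
Public randomness selects a uniform set $\mathcal C$ of $m_0$ \emph{covered} clients.
It also supplies independent standard Gaussian vectors $\Gamma_{l,v}$, for $l\in[p]$ and $v\in[M]$, with one more coordinate than $z$.
Each covered client forms the unit vector $u_i=(\vartheta_i/B,\sqrt{1-|\vartheta_i|^2/B^2})$ and computes
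\[
v_{il}=\arg\max_{v\in[M]}\langle\Gamma_{l,v},u_i\rangle,
\qquad
\widetilde b_i=\max\Bigl\{\bigl\lceil b_i-\max_{j\in\mathcal C}b_j\bigr\rceil,\ -\lceil2B+\log m\rceil\Bigr\}.
\]
Recording the index of a Gaussian maximum follows \citet{hadar2019gauss}.
The record $(\widetilde b_i,v_{i1},\ldots,v_{ip})$ occupies
\[
S_0=p\log_2M+\lceil\log_2(2B+\log m+2)\rceil
\]
bits.
Let $\alpha_M$ be the expected maximum of $M$ independent standard normal variables.
The record yields the score
\begin{equation}
\widehat h_i(z)=\widetilde b_i+\frac{B}{p\alpha_M}\sum_{l=1}^p\langle\Gamma_{l,v_{il}},(z,0)\rangle .
\label{eq:sketch}
\end{equation}
Choose a \emph{directory walk} with at most $L_0$ steps and $N_G(L_0)$ distinct vertices.
The records are concatenated in client order and split among the tables on this walk.
This construction needs no server.
Clients agree on one maximum intercept and forward their records through the graph, while heads and raw data stay with their owners.

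\subsection{Scanning, consulting, and predicting}

If $E_i$ are independent standard exponential variables, the maximizer of $h_i(z)-\log E_i$ has distribution $s(z)$.
This identity, the Gumbel-max construction, requires no normalizing constant.
Algorithm~\ref{alg:referral} runs $J$ such races, using the sketches to keep $w$ candidates in each.
Candidates need not be adjacent.
Their exact scores are comparable because each client owns a single potential, which is the parameterization advocated by \citet{ma2026refer}.

\begin{algorithm}[ht]
\caption{Shortlist referral}
\label{alg:referral}
\begin{algorithmic}[1]
\STATE \textbf{Input:} query $z$, entry client, number of races $J$, shortlist length $w$.
\STATE Move to the start of the directory walk and follow it.
\STATE On reading the record of client $i$, compute $\widehat h_i(z)$ and draw independent $E_{i1},\ldots,E_{iJ}\sim\operatorname{Exp}(1)$.
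\STATE For each $j\in[J]$, carry the (at most) $w$ clients with the largest $\widehat h_i(z)-\log E_{ij}$.
\STATE After the walk, visit each shortlisted client $i$ and obtain $h_i(z)$ and $f_i(z)$.
\STATE For each $j$, let $\widehat c_j$ maximize $h_i(z)-\log E_{ij}$ over shortlist $j$.
\STATE \textbf{Output:} $\widehat Y=\arg\max_y\sum_{j=1}^Jf_{\widehat c_j,y}(z)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
\label{sec:theory}

We first bound the risk of Algorithm~\ref{alg:referral}, then bound the risk of every protocol from below, and finally compare the two.
Appendix~\ref{app:proofs} contains all proofs.

\subsection{How well can referral predict?}

\begin{theorem}
\label{thm:upper}
Suppose $m_0S_0\le N_G(L_0)S$ and $L_0+D(1+Jw)\le L$.
Then Algorithm~\ref{alg:referral} is an $(L,S)$-protocol.
Put $\sigma^2=B^2/(p\alpha_M^2)$ and, for any $\beta\in(0,1]$ and $t>0$,
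\begin{equation}
\eta=e^{-t}+e^{-t^2/(2\sigma^2)}+\frac4w\,m^{1-\beta}\exp\bigl(2\beta t+\beta^2\sigma^2/2\bigr).
\label{eq:eta}
\end{equation}
For every instance in $\mathcal M(B)$, entry client, and query $z$,
\[
\E\Bigl[\max_yf^\star_y(z)-f^\star_{\widehat Y}(z)\Bigr]\le1-\frac{m_0}m+\frac2{\sqrt J}+2\eta .
\]
\end{theorem}

The three terms account for uncovered clients, Monte Carlo error, and races whose true winner misses the shortlist.
The statement is pointwise, so it also applies to fitted potentials and heads.
If the fitted mixture is within $\Delta$ of $f^\star(z)$ in each coordinate, the bound on the true excess risk at $z$ increases by at most $2\Delta$.

\subsection{Can any protocol read less?}

We now let $m\to\infty$, with $G,L,S,B,K$ depending on $m$.
Define
\begin{equation}
n_\star=\min\{L^2,m\},\qquad
\bar L=\min\{L,m/L\},\qquad
\Psi=\frac{\log\bar L}{\log^2n_\star},\qquad
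\lambda=\frac{N_G(L)\,S\log2}{mB^2\Psi}.
\label{eq:lambda}
\end{equation}
Thus $\Psi=1/(4\log L)$ for $L\le\sqrt m$, and $\Psi=\log(m/L)/\log^2m$ otherwise.
The numerator of $\lambda$ is the table capacity, in nats, available to one route.
We work in the regime
\begin{equation}
\log\log m=o(\log\bar L),\qquad \bar L\to\infty,\qquad S\ge m\log^6m .
\label{eq:regime}
\end{equation}
The conditions on $\bar L$ hold, for example, when $L=\lceil m^c\rceil$ with $0<c<1$.
The memory condition asks that a table exceed a list of all client addresses by a polylogarithmic factor.
At $\lambda=1$, it amounts to $B^2$ exceeding $L$ by such a factor.

\begin{theorem}
\label{thm:lower}
Under \eqref{eq:regime}, for every sequence of connected graphs,
\[
\mathcal E^\star\ge(1-1/K)(1-\lambda)_+-o(1).
\]
\end{theorem}

In particular, when $\lambda\to0$ no protocol improves on a uniform guess in the worst case.
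The theorem applies to the complete graph, so choosing the links after seeing the data does not circumvent it.

The form of $\Psi$ has a simple interpretation.
Suppose that $n$ clients are plausible sources of a query.
One of them dominates the posterior once its logit exceeds the others by about $\log n$, which corresponds to a correlation $\varepsilon\approx(\log n)/B$ between its slope and the query.
Reducing $n$ candidates to the $L$ that can be consulted costs about $\varepsilon^{-2}\log(n/L)$ nats per candidate.
If the plausible set varies sufficiently between queries, this cost must be paid for all $m$ clients.
The worst choice of $n\le m$ maximizes $\log(n/L)/\log^2n$, and the maximizer is $n_\star$.
The proof shows that neither joint coding of clients nor adaptive movement reduces this cost.

\subsection{Where is the threshold?}

\begin{theorem}
\label{thm:threshold}
Assume \eqref{eq:regime} and $\log D=o(\log\bar L)$.
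Then
\begin{equation}
(1-1/K)(1-\lambda)_+-o(1)\ \le\ \mathcal E^\star\ \le\ (1-\lambda)_++o(1),
\label{eq:main}
\end{equation}
and Algorithm~\ref{alg:referral} achieves the upper bound.
Hence $\mathcal E^\star\to0$ if and only if $\liminf\lambda\ge1$.
If $K\to\infty$, then $\mathcal E^\star=(1-\lambda)_++o(1)$.
When $B\ge\log^2m$, the upper bound holds without the condition on $S$.
\end{theorem}

\textbf{Memory and hops enter through their product.}
Up to logarithmic factors, the threshold is $LS\approx mB^2$.
In this regime, successive hops therefore do not narrow the search geometrically.
An optimal route simply reads a compressed record of every client.

\textbf{Sparse connectivity has no first-order cost.}
Among the graphs covered by Theorem~\ref{thm:threshold}, topology changes the required memory by a factor of at most $2+o(1)$.
With probability tending to one, a random $4$-regular graph is Hamiltonian \citep{robinson1994} and has diameter $O(\log m)$ \citep{bollobas1982}.
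It then has $N_G(L)=L+1$, exactly as the complete graph does.

\textbf{Greedy ascent can fail far above the threshold.}
Let $Z$ be uniform on the standard basis $e_1,\ldots,e_m$, and take $b_i=0$ and $\vartheta_i=Be_i$ with $B=\log^2m$.
Let half of the clients predict one of two classes, and the rest the other, with confidence tending to one.
Unless $Z=e_i$ for a neighbor $i$ of the entry, no neighbor has a larger potential, and \texttt{EdgeDRM} stops immediately.
On bounded-degree graphs its excess risk thus tends to $1/2$ for every budget.
For the graphs and budgets of Theorem~\ref{thm:threshold}, Algorithm~\ref{alg:referral} has vanishing excess risk with $S=m$, which is one bit per coordinate of a single slope.

\section{Conclusion and Limitations}

Local referral can match centralized Bayes prediction on sparse graphs without a favorable arrangement of experts.
In the regime of Theorem~\ref{thm:threshold}, the necessary and sufficient table capacity along a route is $(1+o(1))mB^2\Psi$ nats.
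A directory of individual sketches attains this value, and no training procedure improves on it in the worst case.

The threshold is asymptotic and minimax, and we report no experiments.
The hard instances have dimension $O(B^2(K+\log^2m)+m)$, so low-dimensional or structured populations may be cheaper.
We do not determine the threshold for polylogarithmic budgets, for tables smaller than $m\log^6m$ bits, or for graphs of large diameter.
For fixed $K$, the risk below the threshold is determined only within the factor $1-1/K$.
The protocol assumes a common encoder and a data-independent public codebook whose storage is not charged.
It also sends sketches beyond immediate neighbors during setup and concentrates traffic on the directory walk.
Privacy and congestion constraints could change the answer.

\appendix
\section{Related Work}
\label{app:related}

\paragraph{Federated routing and local graph search.}
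\texttt{FedDRM} routes queries centrally under a density-ratio model \citep{wang2026feddrm}.
The closest work is \citet{ma2026refer}, from which we take the referral problem and the use of one potential per client.
That paper proves estimation rates and density gains under ascent conditions, but gives neither a prediction guarantee nor a lower bound.
\citet{diwan2024} and \citet{lu2026} bound the degree needed for greedy navigation in nearest-neighbor search.
Theorem~\ref{thm:lower} instead limits the stored information and permits any movement rule.

\paragraph{Sketching and softmax sampling.}
The components of Algorithm~\ref{alg:referral} are known.
Its sketch is a blockwise form of the estimator of \citet{hadar2019gauss}, and re-ranking a shortlist is standard in vector search \citep{jegou2011}.
\citet{mussmann2017} sample from a softmax through Gumbel perturbations and inner-product search.
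\citet{zharkov2026} give upper and lower bounds on the number of keys retrieved from a black-box search oracle.
\citet{zhang2026} studies exact sampling when intervals for the weights are supplied, including methods based on exponential races.
These two papers do not charge for the information in the oracle or the intervals.
Our contribution is the amount of such information that is necessary and sufficient.

\paragraph{Information limits of search.}
\citet{hadar2019comm} find the sharp communication cost of estimating one correlation.
\citet{bala2026} show that query-dependent access to individual bits can improve the estimation of one inner product.
In our regime, each address selects a large table, and Theorem~\ref{thm:lower} shows that choosing addresses gives no first-order gain.
\citet{tuncel2009} and \citet{willems2009} characterize storage and search tradeoffs for particular identification architectures.
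For approximate near-neighbor search among $m$ points, \citet{andoni2006} show that a short message from the query side forces $m^{1-\delta}$ bits from the database, and \citet{panigrahy2010} derive cell-probe bounds from expansion.
These results do not identify the number of bits per item that an adaptive reader needs.

\paragraph{Gaussian inequalities.}
Bounding the correlated measure of a product set from below is the strategy of \citet{chakrabarti2012} for Gap-Hamming.
Lemma~\ref{lem:centered} is a nonsharp variant of the reverse hypercontractivity for even or centered functions of \citet{nakamura2024} and \citet{cordero2024}, and we claim no novelty for it.
We include a short proof by coupling F\"ollmer processes, a device used for a related inequality by \citet{courtade2024}.
Revealing a weak Gaussian observation to regularize a posterior is the localization argument of \citet{eldan2020} and \citet{elalaoui2022}.

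\section{Proofs}
\label{app:proofs}

Write $\gamma$ for the standard Gaussian measure.
Call $X$ \emph{$\ell$-sub-Gaussian} if $\E e^{sX}\le e^{s^2\ell^2/2}$ for all real $s$.
We use the following standard facts \citep{boucheron2013}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=0pt]
\item If $\phi$ is $\ell$-Lipschitz, then $\phi-\E_\gamma\phi$ is $\ell$-sub-Gaussian under $\gamma$.
\item If $X$ is $\ell$-sub-Gaussian, then $|\E[X\mid A]|\le\ell\sqrt{2\log(1/\Pr(A))}$.
\item The expected maximum of $n$ variables, each $\ell$-sub-Gaussian, is at most $\ell\sqrt{2\log n}$.
\item The Gaussian log-Sobolev inequality: $\KL(\nu\|\gamma)\le\frac12\int|\nabla\log(d\nu/d\gamma)|^2\,d\nu$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The records fit in the directory by assumption.
Reaching the directory walk takes at most $D$ moves, as does each of the at most $Jw$ consultations.
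The budget is therefore respected.
Fix $z$ and $\mathcal C$, and shift all intercepts so that $\max_{\mathcal C}b_i=0$.
Put $\widetilde h_i=\widetilde b_i+\vartheta_i^\top z$ and $Z_{\mathcal C}=\sum_{i\in\mathcal C}e^{h_i}$, suppressing $z$.

\textbf{Step 1: Sketching and rounding errors.}
Let $c=\langle u_i,(z,0)\rangle=\vartheta_i^\top z/B$.
The index $v_{il}$ depends only on the components of the $\Gamma_{l,v}$ along $u_i$.
Hence the $l$th summand in \eqref{eq:sketch} is $c$ times a maximum of $M$ standard normals, plus an independent $\mathcal N(0,|z|^2-c^2)$ variable.
Its mean is $c\alpha_M$, and by (F1) its centered version is $1$-sub-Gaussian.
The summands are independent, so $\xi_i:=\widehat h_i-\widetilde h_i$ is $\sigma$-sub-Gaussian.

By construction, $\widetilde h_i\ge h_i$ and $e^{\widetilde h_i}\le e^{1+h_i}+e^{-B}/m$.
Since $Z_{\mathcal C}\ge e^{-B}$, we obtain
\begin{equation}
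\sum_{i\in\mathcal C}e^{\widetilde h_i}\le4Z_{\mathcal C}.
\label{eq:rounding}
\end{equation}

\textbf{Step 2: The winner is shortlisted.}
Consider one race, and let $c^\star$ maximize $h_i-\log E_i$ over $\mathcal C$.
The variable $Z_{\mathcal C}E_{c^\star}e^{-h_{c^\star}}$ is standard exponential, and $c^\star$ is independent of the codebook.
Outside an event of probability $e^{-t}+e^{-t^2/(2\sigma^2)}$, that variable is at most $e^t$ and $\xi_{c^\star}\ge-t$.
In that case $i=c^\star$ satisfies
\begin{equation}
\widehat h_i-\log E_i\ge\log Z_{\mathcal C}-2t .
\label{eq:cutoff}
\end{equation}
We have $\Pr(E_i\le u)\le\min\{1,u\}\le u^\beta$.
By Step 1 and concavity, the expected number of covered clients satisfying \eqref{eq:cutoff} is at most
\[
e^{2\beta t}\sum_{i\in\mathcal C}\bigl(e^{\widetilde h_i}/Z_{\mathcal C}\bigr)^\beta\,\E e^{\beta\xi_i}
\le4m^{1-\beta}e^{2\beta t+\beta^2\sigma^2/2}.
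\]
If at most $w$ clients satisfy \eqref{eq:cutoff}, all of them are shortlisted.
Markov's inequality gives $\Pr(\widehat c\ne c^\star)\le\eta$.

\textbf{Step 3: Prediction error.}
Let $s(\mathcal C)=\sum_{i\in\mathcal C}s_i$ and $f^{\mathcal C}=\sum_{i\in\mathcal C}s_if_i/s(\mathcal C)$.
The true winners of the $J$ races are independent with law $s_i/s(\mathcal C)$ on $\mathcal C$.
The average of their heads therefore has mean $f^{\mathcal C}$ and mean squared Euclidean error at most $1/J$.
By Step 2, $\widehat f=J^{-1}\sum_jf_{\widehat c_j}$ satisfies $\E\|\widehat f-f^{\mathcal C}\|_\infty\le J^{-1/2}+\eta$.
Since $\widehat Y$ maximizes $\widehat f$, every class $y$ satisfies
\[
f^\star_y-f^\star_{\widehat Y}
\le1-s(\mathcal C)+s(\mathcal C)\bigl(f^{\mathcal C}_y-f^{\mathcal C}_{\widehat Y}\bigr)
\le1-s(\mathcal C)+2\|\widehat f-f^{\mathcal C}\|_\infty .
\]
Averaging over $\mathcal C$ and using $\E s(\mathcal C)=m_0/m$ completes the proof.
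\end{proof}

\subsection{Two Gaussian lemmas}

The first lemma says that a weak centered perturbation cannot remove much mass from a set.

\begin{lemma}
\label{lem:centered}
Let $\nu$ be a law on $\R^d$ with mean zero, $\KL(\nu\|\gamma)<\infty$, and an everywhere finite moment generating function.
Let $U\sim\nu$ and $\xi\sim\gamma$ be independent.
For $0\le\varrho<1$, put $\kappa=2\varrho^2/(1-\varrho^2)$.
Every Borel set $A$ with $\gamma(A)>0$ satisfies
\[
\Pr\bigl(\varrho U+\sqrt{1-\varrho^2}\,\xi\in A\bigr)\ge\gamma(A)^{1+\kappa}e^{-\kappa\KL(\nu\|\gamma)}.
\]
\end{lemma}

\begin{proof}
We use two facts about F\"ollmer's drift \citep[see][]{lehec2013}.
First, adding an adapted drift $u$ to a standard Brownian motion $W$ on $[0,1]$ gives a law whose relative entropy with respect to Wiener measure is at most $\frac12\E\int_0^1|u_s|^2ds$.
Second, for a probability measure $\varphi\gamma$ of finite entropy, the equation
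\[
dX_s=u_s\,ds+dW_s,\qquad X_0=0,\qquad u_s=\nabla\log P_{1-s}\varphi(X_s),
\]
where $P_s$ is the heat semigroup, has a solution with $X_1\sim\varphi\gamma$, with $\frac12\E\int_0^1|u_s|^2ds=\KL(\varphi\gamma\|\gamma)$, and with $\E u_s=\E X_1$ for almost every $s$.
When the moment generating function is finite, the drift field is smooth on $[0,1)\times\R^d$.
The solution is then pathwise unique, and hence is a function of $W$.

Apply this construction to $\varphi=\ind_A/\gamma(A)$ and $\varphi'=d\nu/d\gamma$, using Brownian motions $W,W'$ with correlation $\varrho$ in each coordinate.
Denote the solutions by $X,X'$ and their drifts by $u,u'$.
Put $\mathcal K=\log(1/\gamma(A))+\KL(\nu\|\gamma)$.
Because $\E u'_s=0$, the Wiener chaos expansion of $\E\langle u_s,u'_s\rangle$ has no term of order zero, and its term of order $j$ carries the factor $\varrho^j$.
Thus
\[
|\E\langle u_s,u'_s\rangle|\le\tfrac\varrho2\bigl(\E|u_s|^2+\E|u'_s|^2\bigr).
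\]
Let $\pi$ be the law of $(X_1,X'_1)$ and $\gamma_\varrho$ that of $(W_1,W'_1)$.
Whitening $(W,W')$ and applying the first fact gives
\[
\KL(\pi\|\gamma_\varrho)
\le\int_0^1\frac{\E\bigl[|u_s|^2+|u'_s|^2-2\varrho\langle u_s,u'_s\rangle\bigr]}{2(1-\varrho^2)}\,ds
\le\frac{1+\varrho^2}{1-\varrho^2}\,\mathcal K=(1+\kappa)\mathcal K .
\]
The Gibbs variational inequality now yields
\[
\log\E_{\gamma_\varrho}[\varphi\otimes\varphi']
\ge\E_\pi\log(\varphi\otimes\varphi')-\KL(\pi\|\gamma_\varrho)\ge-\kappa\mathcal K .
\]
The expectation on the left is the stated probability divided by $\gamma(A)$.
\end{proof}

The second lemma says that a set cannot lose mass under many moderate translations in nearly unrelated directions.

\begin{lemma}
\label{lem:shifts}
Let $w_1,\ldots,w_m\in\R^d$, let $1\le k<n$ be integers, and let $0<\delta<1$.
Put
\[
H=n/k,\qquad \ell=\frac1k\max_{I\subseteq[m],\,|I|\le k}\Bigl|\sum_{i\in I}w_i\Bigr| .
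\]
Suppose $I_0\subseteq[m]$ has at most $n$ elements, and $|w_i|^2\le2(1-\delta)\log H$ for $i\in I_0$.
Every Borel set $A$ with $\gamma(A)>0$ satisfies
\[
\frac1n\sum_{i\in I_0}\Bigl(1-\frac{\gamma(A-w_i)}{\gamma(A)}\Bigr)_+
\le H^{-\delta^2/4}+\ell^2+2\ell\sqrt{2\log(1/\gamma(A))}.
\]
\end{lemma}

\begin{proof}
Let $I_1$ index the positive terms of the sum, and define
\[
\Lambda_i(x)=e^{\langle w_i,x\rangle-|w_i|^2/2},\qquad
\Phi(x)=\frac1n\sum_{i\in I_1}\min\{\Lambda_i(x),H\}.
\]
Since $\gamma(A-w_i)/\gamma(A)=\E_\gamma[\Lambda_i\mid A]$, the left side of the claim is at most $|I_1|/n-\E_\gamma[\Phi\mid A]$.
Under $\Lambda_i\gamma$, the variable $\log\Lambda_i$ is $\mathcal N(u,2u)$ with $u=|w_i|^2/2\le(1-\delta)\log H$.
It exceeds $\log H$ with probability at most $H^{-\delta^2/4}$.
Therefore
\begin{equation}
|I_1|/n-H^{-\delta^2/4}\le\E_\gamma\Phi\le1 .
\label{eq:phi-mean}
\end{equation}

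The function $\Phi$ is Lipschitz, and almost everywhere
\[
\nabla\log(1+\Phi)=\sum_{i\in I_1}\omega_iw_i,\qquad
\omega_i=\frac{\Lambda_i\ind\{\Lambda_i<H\}}{n(1+\Phi)} .
\]
The weights satisfy $0\le\omega_i\le1/k$ and $\sum_i\omega_i\le1$.
The extreme points of this polytope are $\ind_I/k$ with $|I|\le k$, so $\log(1+\Phi)$ is $\ell$-Lipschitz.
Jensen's inequality, (F2), and (F1) give
\[
\log\E_\gamma[1+\Phi\mid A]
\ge\E_\gamma[\log(1+\Phi)\mid A]
\ge\log\E_\gamma[1+\Phi]-\ell^2/2-\ell\sqrt{2\log(1/\gamma(A))}.
\]
Exponentiate, and use $e^{-u}\ge1-u$ together with both bounds in \eqref{eq:phi-mean}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We may assume $\lambda\le1$.
Fix $\delta\in(0,1/4)$ and an entry client.
We bound the average risk over a random instance, uniformly over protocols.
It therefore suffices to treat deterministic protocols.
Implicit constants may depend on $\delta$.

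\textbf{Step 1: Parameters.}
Write $N=N_G(L)$ and set
\[
q=\lceil L\log^2m\rceil,\quad
r=\max\{1,\lfloor m/L^2\rfloor\},\quad
g=\lfloor m/(qr)\rfloor,\quad
n=qg,\quad
k=\lceil L\log^4m\rceil,\quad H=n/k .
\]
We have $n_\star\le m/r\le2n_\star$ and $n_\star=L\bar L$.
By \eqref{eq:regime}, $g\to\infty$.
Hence $m':=qrg\sim m$, $n\asymp n_\star$, and $\log H\sim\log\bar L$.
Next set
\[
\varepsilon=\frac{(1+\delta)^2\log n}{(1-2\delta)B},\qquad
d=\lceil\varepsilon^{-2}\log^2m\rceil,\qquad
a=\log K+L\log(m+1).
\]
With $c_\delta=(1+\delta)^4/(1-2\delta)^2$, definition \eqref{eq:lambda} gives
\begin{equation}
\frac{\varepsilon^2NS\log2}{m}=(c_\delta\lambda+o(1))\log H .
\label{eq:capacity}
\end{equation}
Since $N\ge L/2$ and $S\ge m\log^6m$, it follows that
\begin{equation}
\varepsilon^2L=O(\log^{-5}m),\qquad
\varepsilon^2a=O(\log^{-4}m),\qquad
\varepsilon^2d\sim\log^2m .
\label{eq:scales}
\end{equation}

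\textbf{Step 2: The hard instances.}
Divide the clients in $[m']$ into $q$ regions, each consisting of $r$ groups of size $g$.
Let $j(i)$ and $l(i)$ be the region and group of client $i$.
A \emph{context} is $t=((l_j,y_j))_{j\in[q]}$, drawn uniformly from $([r]\times[K])^q$.
It activates group $l_j$ of region $j$ and assigns that region the label $y_j$.
The set $I(t)$ of active clients has size $n$.

Draw $\mu=(\mu_1,\ldots,\mu_m)$ with independent $\mathcal N(0,I_d)$ entries.
Independently, draw $t$, a uniform client $C\in I(t)$, and $\xi\sim\mathcal N(0,I_d)$.
Put
\[
x=\varepsilon\mu_C+\sqrt{1-\varepsilon^2}\,\xi,\qquad Y^\circ=y_{j(C)},
\]
and denote this joint law by $\PP$.
Let $[u]=u/\max\{|u|,\sqrt{(1+\delta)d}\}$ for $u\in\R^d$.
Using the standard bases $(e_{j,l})$ of $\R^{qr}$ and $(e'_{j,y})$ of $\R^{qK}$, define
\[
z=\Bigl(\sqrt{1-2\delta}\,[x],\ \sqrt{\delta/q}\sum_je_{j,l_j},\ \sqrt{\delta/q}\sum_je'_{j,y_j}\Bigr),
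\qquad
\vartheta_i=B\bigl(\sqrt{1-2\delta}\,[\mu_i],\ \sqrt\delta\,e_{j(i),l(i)},\ 0\bigr),
\]
and take $b_i=0$.
The head of client $i$ gives class $y$ the logit $2\log m\cdot\ind\{y=y_{j(i)}\}$.
This is a linear function of the third block of $z$, and it does not depend on $\mu$.
Clients outside $[m']$ have a zero second block and a uniform head.
For each $\mu$, let $P^Z$ be the conditional law of $z$.
Since $|z|\le1$ and $|\vartheta_i|\le B$, this defines an instance in $\mathcal M(B)$.

We have $d\ge\log^2m$ for large $m$.
By Bernstein's inequality and a union bound, with $\PP$-probability $1-o(1)$ the vectors $x,\mu_1,\ldots,\mu_m$ all have squared norm at most $(1+\delta)d$, and
\[
\max_i\bigl|\langle\mu_i,x\rangle/d-\varepsilon\ind\{i=C\}\bigr|=O\bigl(\sqrt{\log m/d}\bigr)=o(\varepsilon).
\]
On this event, uniformly in $i$,
\[
h_i(z)=(1+\delta)\log n\cdot\ind\{i=C\}+\frac{B\delta}{\sqrt q}\ind\{i\in I(t)\}+o(\log n).
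\]
Because $B\ge1/\varepsilon$, \eqref{eq:scales} implies $B\delta/\sqrt q\ge\log m$ for large $m$.
Thus $\sum_{i\ne C}e^{h_i-h_C}\le(n+1)n^{-1-\delta+o(1)}\to0$, and $s_C(z)\to1$.
Also $f_{C,Y^\circ}(z)\ge1-1/m$.
The excess risk, averaged over $\mu$, is therefore at least
\begin{equation}
\PP(\widehat Y\ne Y^\circ)-o(1).
\label{eq:reduction}
\end{equation}

\textbf{Step 3: A reference experiment.}
Let $\QQ$ be the law obtained by replacing $x$ with an independent $\mathcal N(0,I_d)$ vector.
From now on, expectations are under $\QQ$.
For the analysis only, adjoin to both experiments the observation $O_\theta=\theta\mu+W_\theta$, $\theta\ge0$, where $W$ is an independent standard Brownian motion in $\R^{md}$.

Let $R$ denote the route together with the output label, and let $V_R$ be its set of visited clients.
There are at most $e^a$ possible values of $R$, and $|V_R|\le N$.
For a fixed value $R_0$, put
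\[
\pi_{R_0}(\mu)=\bigl(R_0,(\mu_i,\mathsf T_i(\mu))_{i\in V_{R_0}}\bigr).
\]
Define the transcript $\Pi=\pi_R(\mu)$ and the filtration $\mathcal G_\theta=\sigma(\Pi,(O_s)_{s\le\theta})$.

The decisions along $R_0$ can be computed from $x$, $t$, and $\pi_{R_0}(\mu)$.
Hence there are sets $A_{\pi,t}\subseteq\R^d$ such that $R=R_0$ if and only if $x\in A_{\pi_{R_0}(\mu),t}$.
Write $A=A_{\Pi,t}$.
The restriction of $\QQ$ to $\{R=R_0\}$ is the product of the laws of $x$, $(t,C)$, and $(\mu,O)$, multiplied by an indicator that depends on $\mu$ only through $\pi_{R_0}(\mu)$.
Since $O_\theta$ is sufficient for $\mu$ given $(O_s)_{s\le\theta}$, this gives the following.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Given $(\mathcal G_\theta,t,C)$, the variables $x$ and $\mu$ are independent. The former has law $\gamma(\cdot\mid A)$, and the latter has its law given $\mathcal G_\theta$.
\item On $\{R=R_0\}$, the law of $\mu$ given $\mathcal G_\theta$ is its law given $(\pi_{R_0}(\mu),O_\theta)$.
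\end{enumerate}
Moreover, $\gamma(A)$ is the conditional probability of the realized $R$ given $(\mu,t)$.
Entropy is at most the logarithm of the support size, so
\begin{equation}
\E\log(1/\gamma(A))\le a .
\label{eq:route-entropy}
\end{equation}

\textbf{Step 4: Many clients remain hidden.}
Define
\[
v_i(\theta)=\E[\mu_i\mid\mathcal G_\theta],\qquad
\Xi(\theta)=\frac{\varepsilon^2}m\,\E\sum_{i\notin V_R}|v_i(\theta)|^2,\qquad
\theta_0=\frac1{\varepsilon^2d}.
\]
Fix $R_0$.
Given $O_\theta$ and $(\mu_i)_{i\in V_{R_0}}$, the remaining $\mu_i$ are independent Gaussians with means $O_{\theta,i}/(1+\theta)$ and covariance $I_d/(1+\theta)$.
Let $p_{R_0}$ be the probability, under this conditional law, of the realized tables on $V_{R_0}$.
By (ii) and (F2) applied to unit linear functionals,
\[
\sum_{i\notin V_R}\Bigl|v_i(\theta)-\frac{O_{\theta,i}}{1+\theta}\Bigr|^2\le2\log(1/p_R).
\]
The tables on $V_{R_0}$ take at most $2^{NS}$ values, so $\E[1/p_{R_0}]\le2^{NS}$.
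Summing over $R_0$ and applying Jensen's inequality gives $\E\log(1/p_R)\le a+NS\log2$.
Also $\E|O_{\theta,i}/(1+\theta)|^2\le\theta d$.
Minkowski's inequality, \eqref{eq:capacity}, and \eqref{eq:scales} now yield
\begin{equation}
\Xi(\theta_0)\le\Bigl(\sqrt{2\varepsilon^2(a+NS\log2)/m}+1\Bigr)^2=2(c_\delta\lambda+o(1))\log H .
\label{eq:energy}
\end{equation}

Each $v_i$ is a martingale and $V_R$ is $\mathcal G_0$-measurable, so $\Xi$ is nondecreasing.
Split $[0,\theta_0]$ into $\lceil\log^{3/2}m\rceil$ intervals of equal length $\tau$.
Then
\begin{equation}
\tau\asymp\log^{-7/2}m,\qquad\varepsilon^2d\tau\to0 .
\label{eq:tau}
\end{equation}
By \eqref{eq:energy}, one interval $[\theta,\theta+\tau]$ satisfies $\Xi(\theta+\tau)-\Xi(\theta)=O(\log^{-1/2}m)$.
Fix this deterministic $\theta$, and write
\[
\mathcal G=\mathcal G_\theta,\qquad v_i=v_i(\theta),\qquad
\Delta_i=\E\bigl[|v_i(\theta+\tau)-v_i|^2\bigm|\mathcal G\bigr].
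\]
Orthogonality of martingale increments gives $(\varepsilon^2/m)\E\sum_{i\notin V_R}\Delta_i=O(\log^{-1/2}m)$.
Define the $\mathcal G$-measurable set of \emph{hidden} clients
\[
\mathcal H=\bigl\{i\in[m']\setminus V_R:\ \varepsilon^2|v_i|^2\le2(1-\delta)\log H,\ \ \varepsilon^2\Delta_i\le\log^{-1/4}m\bigr\}.
\]
Since $N=o(m)$ and $m'\sim m$, Markov's inequality gives
\begin{equation}
\E|\mathcal H|/m'\ge1-\frac{c_\delta\lambda}{1-\delta}-o(1).
\label{eq:hidden}
\end{equation}

\textbf{Step 5: The route cannot concentrate on active clients.}
Condition on $(\mu,O)$, which is independent of $t$.
Each value $R_0$ then determines a set $\mathcal H_{R_0}$ and a label $\widehat Y_{R_0}$.
Consider
\[
\phi_{R_0}(t)=\frac1q\sum_{j=1}^q\ind\{y_j\ne\widehat Y_{R_0}\}\,
\frac{|\{i\in\mathcal H_{R_0}:j(i)=j,\ l(i)=l_j\}|}{g}.
\]
For fixed $R_0$, this is an average of $q$ independent variables in $[0,1]$, with mean $(1-1/K)|\mathcal H_{R_0}|/m'$.
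By Hoeffding's lemma and (F3), the largest shortfall from the mean over all $R_0$ has expectation at most $\sqrt{a/(2q)}=o(1)$.
Under $\QQ$, the client $C$ is uniform on $I(t)$ given $(\mu,O,x,t)$.
Consequently,
\begin{equation}
\QQ(C\in\mathcal H,\ \widehat Y\ne Y^\circ)=\E\phi_R(t)
\ge(1-1/K)\Bigl(1-\frac{c_\delta\lambda}{1-\delta}\Bigr)-o(1).
\label{eq:null-error}
\end{equation}
It remains to transfer this bound from $\QQ$ to $\PP$.

\textbf{Step 6: A hidden client acts through its posterior mean.}
Let $\Lambda$ be the density of $\PP$ with respect to $\QQ$ on $\sigma(\mathcal G,t,C)$, and let $\nu_i$ be the $\QQ$-law of $\mu_i$ given $\mathcal G$.
The full likelihood ratio is the density of $\mathcal N(\varepsilon\mu_C,(1-\varepsilon^2)I_d)$ relative to $\gamma$, evaluated at $x$.
By (i), on $\{C=i\}$,
\begin{equation}
\Lambda=\frac{\Pr(\varepsilon\mu_i+\sqrt{1-\varepsilon^2}\,\xi\in A)}{\gamma(A)},
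\label{eq:likelihood}
\end{equation}
where $A$ is held fixed and $\mu_i\sim\nu_i$ and $\xi\sim\gamma$ are independent.

Fix $i\in\mathcal H$ and work conditionally on $\mathcal G$.
Let
\[
\zeta=\sqrt\tau(\mu_i-v_i)+\frac{W_{\theta+\tau,i}-W_{\theta,i}}{\sqrt\tau}
=\frac{O_{\theta+\tau,i}-O_{\theta,i}}{\sqrt\tau}-\sqrt\tau\,v_i .
\]
The first expression is a centered signal plus independent standard Gaussian noise.
The logarithm of its density relative to $\gamma$ therefore has gradient $\sqrt\tau\,\E[\mu_i-v_i\mid\mathcal G,\zeta]$.
The second expression shows that $\zeta$ is $\mathcal G_{\theta+\tau}$-measurable.
By (F4) and conditional Jensen, $\KL(\operatorname{law}(\zeta)\|\gamma)\le\tau\Delta_i/2$.
Put $U=\zeta/\sqrt{1+\tau}$.
Since $\E[|\zeta|^2\mid\mathcal G]\ge d$ and $\log(1+\tau)-\tau/(1+\tau)\le\tau^2/2$,
\begin{equation}
\begin{aligned}
\KL(\operatorname{law}(U)\|\gamma)
&=\KL(\operatorname{law}(\zeta)\|\gamma)+\frac d2\log(1+\tau)-\frac{\tau\,\E[|\zeta|^2\mid\mathcal G]}{2(1+\tau)}\\
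&\le\frac{\tau\Delta_i}2+\frac{d\tau^2}4 .
\end{aligned}
\label{eq:residual}
\end{equation}
By (ii), $\nu_i$ is a marginal of a Gaussian conditioned on an event of positive probability.
The centered vector $U$ thus has a finite moment generating function.

Take $\varrho^2=\varepsilon^2(1+\tau)/\tau$ and $\kappa=2\varrho^2/(1-\varrho^2)$.
By \eqref{eq:scales} and \eqref{eq:tau}, we have $\varrho\to0$, $\kappa=O(\varepsilon^2/\tau)$, and $\kappa a\to0$.
Furthermore, $\kappa$ times the bound in \eqref{eq:residual} is $O(\varepsilon^2\Delta_i+\varepsilon^2d\tau)=o(1)$, uniformly over hidden clients.
Comparing noise variances shows that
\[
\varepsilon\mu_i+\sqrt{1-\varepsilon^2}\,\xi\ \stackrel d=\ \varepsilon v_i+\varrho U+\sqrt{1-\varrho^2}\,\xi .
\]
Apply Lemma~\ref{lem:centered} to the set $A-\varepsilon v_i$ in \eqref{eq:likelihood}.
On $\{C\in\mathcal H\}$, this gives
\[
\Lambda\ge\Bigl(\frac{\gamma(A-\varepsilon v_C)}{\gamma(A)}\Bigr)^{1+\kappa}\gamma(A)^\kappa e^{-o(1)},
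\]
and hence
\begin{equation}
(1-\Lambda)_+\le(1+\kappa)\Bigl(1-\frac{\gamma(A-\varepsilon v_C)}{\gamma(A)}\Bigr)_++\kappa\log\frac1{\gamma(A)}+o(1).
\label{eq:linearized}
\end{equation}
By \eqref{eq:route-entropy}, the middle term has expectation at most $\kappa a=o(1)$.

\textbf{Step 7: Most posterior means do not help.}
Let $\ell$ be the quantity in Lemma~\ref{lem:shifts} for $w_i=\varepsilon v_i$.
It is a convex function of $(v_i)$, so conditional Jensen lets us replace $v_i$ by $\mu_i$ when bounding its mean.
For $|I|\le k$, the function $k^{-1}|\sum_{i\in I}\mu_i|$ is $k^{-1/2}$-Lipschitz and has mean at most $\sqrt{d/k}$.
There are at most $(m+1)^k$ such sets.
By (F1), (F3), and \eqref{eq:scales},
\[
\sqrt a\,\E\ell\le\sqrt{\varepsilon^2d\,a/k}+\sqrt{2\varepsilon^2a\log(m+1)}=O(\log^{-1/2}m).
\]
Together with \eqref{eq:route-entropy}, this shows that $\ell^2+2\ell\sqrt{2\log(1/\gamma(A))}\to0$ in $\QQ$-probability.

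Given $(\mathcal G,t)$, the client $C$ is uniform on $I(t)$.
Apply Lemma~\ref{lem:shifts} with $I_0=\mathcal H\cap I(t)$.
Its left side is at most one and tends to zero in probability, so its expectation tends to zero.
Therefore \eqref{eq:linearized} yields
\begin{equation}
\E\bigl[(1-\Lambda)_+\ind\{C\in\mathcal H\}\bigr]=o(1).
\label{eq:domination}
\end{equation}

\textbf{Step 8: Conclusion.}
The event in \eqref{eq:null-error} is measurable with respect to $(\mathcal G,t,C)$.
By \eqref{eq:null-error} and \eqref{eq:domination},
\[
\PP(\widehat Y\ne Y^\circ)
\ge\E\bigl[\Lambda\ind\{C\in\mathcal H,\ \widehat Y\ne Y^\circ\}\bigr]
\ge(1-1/K)\Bigl(1-\frac{c_\delta\lambda}{1-\delta}\Bigr)-o(1).
\]
All error terms are uniform over protocols.
Combining this with \eqref{eq:reduction} and letting $\delta\downarrow0$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

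\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound in \eqref{eq:main}.
For the upper bound, we may assume $B\ge\log^2m$.
Indeed, raising a smaller $B$ to this value enlarges the class, and $S\ge m\log^6m$ ensures that $\lambda$ still exceeds one for large $m$.
This is the only use of the condition on $S$.

\textbf{Step 1: Parameters.}
Fix $\delta\in(0,1)$.
Since $\alpha_M^2\sim2\log M$, we can fix a power of two $M$ with $\alpha_M^2\ge2(1-\delta)\log M$.
Choose
\[
p=\Bigl\lceil\frac{2\Psi B^2}{(1-\delta)\alpha_M^2}\Bigr\rceil,\qquad
J=\lceil\log m\rceil,\qquad
w=\Bigl\lfloor\frac L{D\log^2m}\Bigr\rfloor,\qquad
L_0=L-D(1+Jw).
\]
The assumptions give $w\to\infty$, $\log(L/w)=o(\log\bar L)$, and $L_0\sim L$.

\textbf{Step 2: Coverage.}
Truncating a walk gives $N_G(L_0)\ge N_G(L)-(L-L_0)=(1-o(1))N_G(L)$.
Because $\Psi B^2\ge B^2/\log^2m\ge B$ for large $m$, the intercept bits and the rounding of $p$ are negligible.
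Thus
\[
S_0\le(1+o(1))\frac{\Psi B^2}{(1-\delta)^2\log2}.
\]
Taking $m_0=\min\{m,\lfloor N_G(L_0)S/S_0\rfloor\}$ gives $m_0/m\ge\min\{1,(1-\delta)^2\lambda\}-o(1)$.

\textbf{Step 3: Shortlist error.}
In \eqref{eq:eta}, take $\beta=2\log\bar L/\log n_\star\in(0,1]$ and $t=(\log\bar L)^{3/4}/\beta$.
In both cases $L\le\sqrt m$ and $L>\sqrt m$, we have $m^{1-\beta}=L/\bar L$.
The choice of $p$ gives $\sigma^2\le(1-\delta)/(2\Psi)$, so $\beta^2\sigma^2/2\le(1-\delta)\log\bar L$.
Hence $t\to\infty$ and $t^2/(2\sigma^2)\ge\frac14\sqrt{\log\bar L}\to\infty$.
The last term of \eqref{eq:eta} is at most
\[
4\,\frac Lw\,\bar L^{-\delta}\exp\bigl(2(\log\bar L)^{3/4}\bigr)\to0 .
\]
Theorem~\ref{thm:upper} now gives $\mathcal E^\star\le1-m_0/m+o(1)$, a bound that is trivial if $m_0=0$.
By Step 2, $\mathcal E^\star\le(1-(1-\delta)^2\lambda)_++o(1)\le(1-\lambda)_++2\delta+o(1)$.
Letting $\delta\downarrow0$ proves \eqref{eq:main}.
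The remaining assertions follow because $1-1/K\ge1/2$, and $1-1/K\to1$ when $K\to\infty$.
\end{proof}

\end{document}
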